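\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathcal F}
\def\BE{\mathbb E}
\def\BP{\mathbb P}
\def\DD{\mathcal D}
\def\NN{\mathcal N}
\def\e{\varepsilon}
\def\one{\mathbf 1}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Swarm-based optimization with Cauchy jumps: self-sustained exploration and uniform-in-time convergence of the finite particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consensus-type optimization methods the noise vanishes when the particles gather, so that every point of the search space is an equilibrium. Error bounds that hold for all times, wherever the swarm starts, have therefore relied on an additional noise that never vanishes. We prove that the velocity-jump swarm of Borghi, Im and Pareschi needs no such term when its jumps are Cauchy distributed. We consider $N$ particles in a cube, at a fixed inverse temperature $\alpha$, with arbitrary positive drift, noise strength, jump frequency and step size. The objective is Lipschitz and satisfies a local condition at its unique minimizer, and $N$ may be polynomial in $\alpha$. Starting from a swarm of width $s$ located anywhere, after $4N^d+\log(1/s)$ steps the optimality gap of the consensus point has a Gibbs-type tail and mean $O(\log N/\alpha)$. The bound holds at all later times if the walls are reflecting, and for a time exponential in $\alpha$ if the particles are projected onto the cube. The proof uses no mean-field approximation. It shows that the swarm amplifies the fluctuations of its own consensus point, and that these take the place of the missing noise.
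\end{abstract}

\noindent\textbf{keywords:} swarm-based optimization, velocity jumps, Cauchy noise, finite particle systems, long-time behaviour, global optimization

\medskip
\noindent\textbf{MSCcodes} 65K10, 90C26, 65C35, 60J20, 60K35

\tableofcontents

\section{Introduction}

Population-based metaheuristics are a common choice when a non-convex function must be minimized from its values alone. Particle Swarm Optimization \cite{KE} and Consensus-Based Optimization (CBO) \cite{PTTM} move a set of particles towards a current estimate of the minimizer, and perturb each particle in proportion to its distance from that estimate. The swarm can then concentrate without a cooling schedule. The price is that a swarm at rest in one point stays there, however poor that point is.

The mean-field analysis of CBO began with \cite{PTTM,CCTT}. For vanishing noise, convergence to the global minimizer is known up to a finite time, with an inverse temperature $\alpha$ chosen according to the initial distribution \cite{FKR}. It carries over to the particle algorithm through estimates whose constants may grow exponentially with $\alpha$ \cite{FKR,BRV}. Results valid for all times describe the formation of consensus \cite{HJK,GHN} or the distance from the mean-field model \cite{GHKV,HHK}. They do not place the limit near the minimizer when the swarm starts elsewhere. Early collapse and the infinite time horizon are singled out in \cite{FHKM} as main difficulties of the theory. The remedy adopted there, and in \cite{HKS,BDP}, is a noise that does not vanish. The result closest to ours is due to Bianchi, Dragomir and Priser \cite{BDP}, who obtain error bounds at all large times for a finite, clipped CBO system with fixed additive noise and decreasing step sizes.

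Practitioners have long used a different remedy, namely Cauchy perturbations \cite{SH,YLL}. Jump processes entered CBO in \cite{KST}, and \cite{AAFH} proves finite-time mean-field convergence for isotropic stable noise of index larger than one. Borghi, Im and Pareschi \cite{BIP} proposed a second-order swarm whose velocities are resampled at random times, together with a BGK description that allows general noise. Their convergence theorem concerns the kinetic model on a finite time interval, with Gaussian noise and an extra non-vanishing term. Their experiments use no such term, and their best results on the Rastrigin function are obtained with Cauchy noise. They leave the analysis of more general noise open.

At first sight the Cauchy law should not help. If the width of the swarm decays geometrically, then the probabilities of a long jump are summable. We show that the width of a large Cauchy swarm does not decay in this way, and we obtain a long-time convergence theory for the particle algorithm itself. The contributions are the following.
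\begin{enumerate}[label=\roman*)]
\item For every Lipschitz objective and all positive values of the dynamical parameters, a large swarm of width $s$ finds the global minimizer within $N^d+\log(1/s)$ steps, with high probability (Theorem~\ref{thm:hit}). It may start anywhere, for instance at the bottom of a wrong well.
\item Under a local condition at the minimizer $x^*$, the consensus point $m_k$ then stays near $x^*$. With reflecting walls, our main result (Theorem~\ref{thm:main}) reads
\[
\sup_{k\ge 4N^d+\log(1/s)}\BP\big(\EE(m_k)-\EE(x^*)>\e\big)\le N^Ce^{-\alpha\e}+e^{-c\alpha}.
\]
A number of particles polynomial in $\alpha$ is enough, and neither $\alpha$ nor $N$ depends on the initial data. With the projection used in \cite{BIP}, such a bound holds for a time exponential in $\alpha$.
\item Under an explicit condition, which does not involve the dimension and is met by the Cauchy parameters of \cite{BIP}, the particles themselves concentrate at $x^*$ (Corollary~\ref{cor:main}). We also check that the main theorem can fail when the noise has a finite mean (Proposition~\ref{prop:light}).
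\end{enumerate}
The results are asymptotic in $\alpha$ at fixed dimension. The degree of the polynomial given by our proof grows exponentially with $d$, so they do not account for the small swarms used in practice.

Section~\ref{sec:model} describes the algorithm and the mechanism behind the results. Section~\ref{sec:recovery} treats the recovery from collapse, and Section~\ref{sec:convergence} the convergence to the global minimum. Section~\ref{sec:conclusion} lists some open questions.

\section{Swarm-based optimization with Cauchy jumps}\label{sec:model}

\subsection{The second order model}

We wish to minimize $\EE$ over $\DD=[-1,1]^d$. Fix $\lambda,\sigma,\nu>0$ and a step size $h=\Delta t>0$, and put $p=1-e^{-\nu h}$. The particles have positions $X_k^i\in\DD$ and velocities $V^i_k\in\RR^d$, $i=1,\dots,N$. Their consensus point is
\[
m_k=\frac{\sum_iX_k^i\,\omega(X_k^i)}{\sum_i\omega(X^i_k)},\qquad \omega(x)=e^{-\alpha\EE(x)}.
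\]
Following \cite{BIP}, each particle is updated independently by
\begin{equation}\label{eq:alg}
\begin{split}
X^i_{k+1}&=\Pi\big(X^i_k+h\widetilde V^i_{k+1}\big),\\
\widetilde V^i_{k+1}&=\begin{cases}V^i_k&\text{with probability }1-p,\\
\lambda(m_k-X_k^i)+\sigma(m_k-X^i_k)\odot\xi^i_k&\text{with probability }p.\end{cases}
\end{split}
\end{equation}
In the second case we say that the particle \emph{jumps}. Here $\odot$ is the componentwise product, and the components of the $\xi^i_k$ are independent standard Cauchy variables. The map $\Pi$ acts on each coordinate by one of two wall rules.
\begin{itemize}
\item[(P)] \emph{Projection}, as in \cite{BIP}: $\Pi(x)=\max\{-1,\min\{x,1\}\}$ and $V^i_{k+1}=\widetilde V^i_{k+1}$.
\item[(R)] \emph{Specular reflection}: $\Pi$ is $4$-periodic, with $\Pi(x)=x$ on $[-1,1]$ and $\Pi(x)=2-x$ on $[1,3]$. The velocity is $V^i_{k+1}=\Pi'(X^i_k+h\widetilde V^i_{k+1})\odot\widetilde V^i_{k+1}$, where $\Pi'$ is the right derivative.
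\end{itemize}
In both cases $\Pi$ is $1$-Lipschitz and is the identity on $[-1,1]$. After $j$ further steps without a jump, a particle is at
\[
X^i_k(j):=\Pi(X^i_k+jhV^i_k).
\]
With $z^i_k=X^i_k-m_k$, a particle that jumps moves to $\Pi(m_k+a\odot z_k^i)$. The \emph{multipliers} $a_\ell=1-h(\lambda+\sigma\xi_\ell)$ are independent, and their common density satisfies
\begin{equation}\label{eq:dens}
f(a)\ge \frac{c}{1+a^2},\qquad a\in\RR.
\end{equation}
The proofs of the two theorems also cover $p=1$, which is the discrete anisotropic CBO scheme of \cite{CJLZ} with Cauchy noise.

\subsection{How the swarm sustains its exploration}

The following heuristic is not used in the proofs. A product of $n$ multipliers exceeds a large number $R$ with probability roughly $c^n(\log R)^{n-1}/((n-1)!\,R)$. Suppose that the typical distance from the consensus point is $s$, and let $n$ be a small multiple of $\log N$. After $n$ steps a few particles are then at distance $N^{1+\epsilon}s$, for some $\epsilon>0$. If their weights are about $1/N$, they move the consensus point by $N^\epsilon s$, and this becomes the new typical distance. The cycle repeats until the outliers cross the whole domain.

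Power tails produced by contracting random multipliers go back to Kesten \cite{Kes}, and multiplicative growth coupled through an average is familiar from wealth models \cite{BM}. The difficulty here lies in the weights. They may differ by factors $e^{c\alpha}\gg N$, they depend on all coordinates, and they may be carried by a few particles far from the consensus point. Moreover, the best particle is not retained, because it keeps its velocity.

\section{Recovery of the particle system from collapse}\label{sec:recovery}

\subsection{Notations and preliminaries}

Inequalities between vectors, the maximum $\vee$ and the absolute value are understood componentwise. Distances are measured in $\|\cdot\|_\infty$. We write $e_\ell$ for the coordinate vectors, $\one_H=\sum_{\ell\in H}e_\ell$ and $\one=(1,\dots,1)$. \emph{Step $k$} is the transition from time $k$ to time $k+1$, and $\BP_k,\BE_k$ are conditional on the history up to time $k$. Under $\BP_k$ the new positions are independent. The system is a homogeneous Markov chain, so a statement made at time $0$ applies at any stopping time.

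In the proofs we normalize $\min_\DD\EE=0$ and set
\[
r=\frac1\alpha,\quad \Delta_k=m_{k+1}-m_k,\quad \delta_k=\min_\ell|\Delta_{k,\ell}|,\quad Z_k=\sum_i\omega(X^i_k),\quad g_k=-\log\frac{Z_k}{N}.
\]
Thus $g_k/\alpha$ is the free energy of the swarm. The increment of the consensus point satisfies
\begin{equation}\label{eq:Y}
Z_{k+1}\Delta_k=\sum_iY^i,\qquad Y^i=(X^i_{k+1}-m_k)\,\omega(X^i_{k+1}).
\end{equation}
For $t\in[0,1/4]^d$ and $y\in\DD$ we define
\begin{gather*}
\NN_k(t)=\#\{i:|z^i_k|\ge t\},\qquad P_k(y)=\#\{i:\|X^i_k-y\|_\infty\le r\},\\
t_k(y)=\tfrac18\big(|y-m_k|-r\one\big)_+\in[0,1/4]^d.
\end{gather*}
The particles counted by $\NN_k(t_k(y))$ are those that can return near $y$ with bounded multipliers. Clearly
\begin{equation}\label{eq:t}
\NN_k(t_k(y))\ge P_k(y),\qquad t_k(m_k)=0,\qquad t_{k+1}(y)\le t_k(y)+|\Delta_k|/8 .
\end{equation}

The letters $c,C$ denote positive constants that depend only on $d,\EE,\lambda,\sigma,\nu,h$. Three further constants $G,K_1,K$ are chosen large, in this order, and $c,C$ do not depend on them. Finally $\alpha_0$ is chosen large, and we work in the regime
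\begin{equation}\label{eq:regime}
\alpha\ge\alpha_0,\qquad \alpha^K\le N\le e^{\alpha/K}.
\end{equation}

\subsection{Assumptions and main results}

\begin{assumption}\label{ass:lip}
There is $L>0$ such that $|\EE(x)-\EE(y)|\le L\|x-y\|_\infty$ for all $x,y\in\DD$.
\end{assumption}

In particular $e^{-2L\alpha}\le\omega\le1$ and $0\le g_k\le2L\alpha$. For $s\in(0,1/4]$, we call the initial positions \emph{$s$-spread} if, in each coordinate, no open interval of length $2s$ contains more than half of the particles. Every configuration whose particles differ pairwise in every coordinate is $s$-spread for some $s>0$. Some condition of this kind is necessary, since exact consensus is an equilibrium. The initial velocities are arbitrary.

\begin{theorem}\label{thm:hit}
Let $\EE$ satisfy Assumption~\ref{ass:lip}, let $x^*$ be a global minimizer, and let $\lambda,\sigma,\nu,h>0$. There are $K,\alpha_0$ such that the following holds in the regime \eqref{eq:regime}, for either wall rule. If the initial positions are $s$-spread and $T_1=N^d+\log(1/s)$, then
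\[
\BP\big(\|X^i_k-x^*\|_\infty\le1/\alpha\ \text{ for some $i$ and some }k\le T_1\big)\ge1-2T_1e^{-\alpha}.
\]
\end{theorem}

\subsection{One-step estimates}

\begin{lemma}\label{lem:return}
Let $y\in\DD$ and suppose that $z=z^i_k$ satisfies $|z|\ge t_k(y)$. For each $\ell$ there is an interval $I_\ell\subset\{r/2\le|a|\le8\}$ of length $r/2$ such that, for $a\in I_\ell$, the point $m_{k,\ell}+az_\ell$ lies in $[-1,1]$ and within $5r$ of $y_\ell$.
\end{lemma}
\begin{proof}
We drop the indices. The point of the segment $[m,y]$ at distance $(|y-m|-r)_+$ from $m$ equals $m+bz$ for some $|b|\le8$. Recall that $|z|\le2$. If $|b|\ge r$, take the interval of length $r/2$ that extends from $b$ towards $0$. Otherwise $|y-m|\le3r$, and we take $[r/2,r]$.
\end{proof}

The next lemma turns the evolution of particle counts into deterministic inequalities, in the spirit of the level-based analysis of evolutionary algorithms \cite{CDEL}. It is uniform in $t$ and $y$, which may therefore depend on the outcome of the step or on the future.

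\begin{lemma}\label{lem:count}
There is $c_0\in(0,1/4)$ such that, with $\BP_k$-probability at least $1-e^{-\alpha}$, the following hold for all $t,t'\in[0,1/4]^d$ and all $y\in\DD$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\displaystyle \NN_{k+1}(t)\ge4c_0\sum_i\prod_{\ell:\,|\Delta_{k,\ell}|<2t_\ell}\min\Big\{1,\frac{2|z^i_{k,\ell}|}{t_\ell}\Big\}-2^d\alpha^2$.
\item If $t'\le t+|\Delta_k|/4$ and $\NN_k(t)\ge\alpha^3$, then $\NN_{k+1}(t')\ge c_0\NN_k(t)$.
\item $\displaystyle P_{k+1}(y)\ge c\,r^d\sum_i\prod_{\ell:\,|y_\ell-m_{k,\ell}|>r/2}|z^i_{k,\ell}|-\alpha^2$.
\item If $\NN_k(t_k(y))\ge\alpha^{d+3}$, then $Z_{k+1}\ge c\,r^d\,\NN_k(t_k(y))\,\omega(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the sum of the laws of the $X^i_{k+1}$ under $\BP_k$. We claim that, with probability at least $1-e^{-\alpha}$,
\begin{equation}\label{eq:box}
\#\{i:X^i_{k+1}\in R\}\ge\tfrac12\mu(R)-\alpha^2\quad\text{for every product of intervals }R.
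\end{equation}
On each axis choose at most $N$ points such that every open gap has marginal mass at most $1$. Unions of consecutive points and gaps generate at most $(2N+1)^{2d}$ nonempty boxes. Every $R$ contains such a box, or the empty box, of mass at least $\mu(R)-2d$. The number $S$ of particles in a fixed box $R'$ satisfies $\BE_ke^{-S}\le e^{-\mu(R')/2}$, and hence $\BP_k(S\le\mu(R')/2-\alpha^2+d)\le e^{d-\alpha^2}$. Since $N\le e^\alpha$, a union bound proves the claim.

It remains to bound $\mu$ from below. We only count jumps with $m_k+a\odot z\in\DD$. Given a jump the coordinates are independent, so we may consider one coordinate and drop the indices. By \eqref{eq:dens}, if $z\ne0$, the density of $m+az$ at $x$ is at least
\begin{equation}\label{eq:land}
\frac{c|z|}{z^2+(x-m)^2},\qquad\text{which is at least }c|z|/8\text{ for }x\in[-1,1].
\end{equation}

(a) The set $\{x:|x-m_{k+1}|\ge t\}$ is a disjoint union of at most $2^d$ boxes. We compute its $\mu$-measure with $\Delta_k$ frozen at its realized value. If $t=0$, or if $|\Delta|\ge2t$ and $|z|\le t$, then every $a\in[0,1]$ gives $|az-\Delta|\ge t$. In the other cases put $w=\max\{t,|z|/8\}\le1/4$. The set $[-1,1]$ contains an interval of length $4w$ with endpoint $m$. On it the density \eqref{eq:land} is at least $c|z|/w^2$, and at least half of it lies at distance $t$ or more from $m+\Delta$. This gives probability at least $c|z|/w\ge c\min\{1,|z|/t\}$, and (a) follows.

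(b) If $|\Delta_{k,\ell}|<2t'_\ell$, then $t_\ell\ge t'_\ell/2$. So (a) gives $\NN_{k+1}(t')\ge4c_0\NN_k(t)-2^d\alpha^2$.

(c) If $|y-m|\le r/2$, every $a\in[0,r/4]$ leads to within $r$ of $y$. Otherwise we use \eqref{eq:land}.

(d) By Lemma~\ref{lem:return}, each counted particle lands within $5r$ of $y$ with probability at least $cr^d$. Its weight is then at least $e^{-5L}\omega(y)$.
\end{proof}

We next show that outliers move the consensus point, whatever the other particles do. Put
\[
\Gamma_{k,\ell}=\max\big\{s\,\omega(y):\ y\in\DD,\ s\in[0,1/4],\ \NN_k(t_k(y)\vee se_\ell)\ge\alpha^{d+3}\big\}.
\]
The admissible pairs $(y,s)$ form a compact set that contains $(m_k,0)$. Let $E_k\in[0,\infty]$ be the smallest number such that
\begin{equation}\label{eq:kick}
Z_{k+1}|\Delta_{k,\ell}|\ge e^{-E_k}\alpha^{-2}\,\Gamma_{k,\ell}\qquad\text{for all }\ell.
\end{equation}

\begin{lemma}\label{lem:kick}
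For $0\le x\le\alpha$ we have $\BP_k(E_k>x)\le e^{-x}$.
\end{lemma}
\begin{proof}
Fix $\ell$ with $\Gamma_{k,\ell}>0$, a maximizing pair $(y,s)$, and one of the counted particles, with $z=z_k^i$. With probability at least $cr^{d-1}$ it jumps and $a_{\ell'}\in I_{\ell'}$ for all $\ell'\ne\ell$. Condition on such multipliers. Choose $a^\circ\in I_\ell$ and let $I$ be the interval between $0$ and $a^\circ$. For $a_\ell=a\in I$ the wall rule is inactive and $Y^i_\ell$ has a fixed sign. Writing $X(a)$ for the new position, we have
\[
|Y^i_\ell|=\psi(a):=|az_\ell|\,\omega(X(a)),\qquad v:=\max_I\psi\ge\psi(a^\circ)\ge\tfrac r2e^{-5L}\Gamma_{k,\ell}=:v_0 .
\]
Almost everywhere $|\psi'|\le|z_\ell|\,\omega(X(a))+2L\alpha\psi$. For $|a|\ge r/2$ the first term equals $\psi(a)/|a|\le2\alpha v$. For smaller $|a|$ it is at most $2e^L\alpha v$, because $\omega(X(a))$ varies there by a factor of at most $e^L$. So $\psi$ is $C\alpha v$-Lipschitz and maps $I$ onto $[0,v]$. Therefore $|\psi^{-1}(B)|\ge|B|/(C\alpha v)$ for Borel sets $B\subset[0,v]$.

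Integrating over the other multipliers, we find that the law of $Y^i_\ell$ is a mixture in which a law with density at most $1/v_0$ has weight $cr^d$. This holds for at least $\alpha^{d+3}$ of the independent terms in \eqref{eq:Y}. If one of them is drawn from this component, the whole sum has conditional density at most $1/v_0$. Hence
\[
\BP_k\big(Z_{k+1}|\Delta_{k,\ell}|<e^{-x}\alpha^{-2}\Gamma_{k,\ell}\big)\le Ce^{-x}/\alpha+e^{-c\alpha^3}.
\]
Summing over $\ell$ proves the lemma.
\end{proof}

We call step $k$ \emph{normal} if the conclusions of Lemma~\ref{lem:count} hold and $E_k\le\alpha$. A step fails to be normal with $\BP_k$-probability at most $2e^{-\alpha}$. The degree of collapse is measured by
\[
u_k=-\log\max\{s\in[0,1/4]:\ \NN_k(se_\ell)\ge c_0N\text{ for all }\ell\},\qquad q_k=\log(8/\delta_k).
\]
Both are positive, and $u_0\le\log(1/s)$ for $s$-spread data. In a normal step, Lemma~\ref{lem:count}(b) with $t=0$, and \eqref{eq:kick} with $y=m_k$, give
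\begin{equation}\label{eq:crude}
\NN_{k+1}(e^{-q_k}\one)\ge c_0N,\qquad u_{k+1}\le q_k\le u_k+C\alpha .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hit}}

Let $c_1=p\min\{\BP(0\le a_1\le\frac12),\BP(-\frac12\le a_1\le0)\}$ and $A=200/c_1^2$. We work with blocks of length
\[
n=\lceil A\log\alpha\rceil .
\]
The central estimate says that $M$ particles at distance $s$ produce many outliers at a distance much larger than $Ms$. The gain per step can be made as large as we wish, so it will pay for every loss of the form $e^{Cn}$.

\begin{lemma}\label{lem:amp}
For every $G\ge1$ the following holds if $K_1$ is large enough. Let $y\in\DD$, $s\in[0,1/4]$ and $\NN_k(t_k(y)\vee se_\ell)\ge M\ge\alpha^{K_1}$. If $k+n\le k'\le k+3n$ and the steps $k,\dots,k'-1$ are normal, then
\[
\NN_{k'}\big(t_{k'}(y)\vee s'e_\ell\big)\ge\alpha^{d+3},\qquad s'=\min\{1/4,\ e^{Gn}Ms\}.
\]
\end{lemma}
\begin{proof}
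Put $J=\lceil G+n^{-1}\log M\rceil$, $M_0=c_0^{2n}M$, and $M_i=c_0^iJ^{i-1}M_0$ for $1\le i\le n$. The sequence $e^{-iJ}M_i$ decreases, and $J\ge K_1/(2A)$. For $K_1$ large we therefore have
\begin{equation}\label{eq:Mi}
e^{-iJ}M_i\ge e^{-nJ}M_n\ge e^{-(G+1)n}c_0^{3n}J^{n-1}\ge e^{(d+3)n}\ge\alpha^{d+3},\qquad0\le i\le n.
\end{equation}
For integers $j\ge0$ and times $b$, let $s_j=\min\{1/4,e^js\}$ and $\NN_b^j=\NN_b(t_b(y)\vee s_je_\ell)$. By \eqref{eq:t} and Lemma~\ref{lem:count}(b), $\NN^0_{k'-n}\ge M_0$.

We apply Lemma~\ref{lem:count}(a) to $\NN^j_{b+1}$. Consider a particle counted in $\NN_b^{j'}$, with $j'\le j$. In a coordinate where the new threshold is that of $t_{b+1}(y)$, its factor is absent or equal to $1$, by \eqref{eq:t}. If the new threshold in coordinate $\ell$ is $s_j$, its factor is at least $e^{j'-j}$. A sum of distinct integer powers of $e$ is at most twice its largest term. Consequently
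\begin{equation}\label{eq:levels}
\NN^j_{b+1}\ge2c_0\sum_{j'=0}^je^{j'-j}\NN_b^{j'}-2^d\alpha^2 .
\end{equation}
Let $W_0=\{0\}$ and $W_i=\{(i-1)J+1,\dots,iJ\}$. We claim that $\NN^j_{k'-n+i}\ge e^{-j}M_i$ for $j\in W_i$. This is true for $i=0$. If it is true for $i$ and $j\in W_{i+1}$, we keep only the terms $j'\in W_i$ in \eqref{eq:levels}. This gives the lower bound $2e^{-j}M_{i+1}-2^d\alpha^2$, which is at least $e^{-j}M_{i+1}$ by \eqref{eq:Mi}. The case $i=n$, $j=nJ$ proves the lemma, because $s_{nJ}\ge s'$.
\end{proof}

We enlarge $K_1$ so that $K_1\ge3$ and $c_0^{3n}\ge\alpha^{-K_1}$. To use Lemma~\ref{lem:amp} we need a large group of particles that carries a fair share of the weight. We call time $k$ \emph{regular} if there is $y\in\DD$ with
\begin{equation}\label{eq:regular}
P_k(y)\ge\alpha^{2K_1},\qquad P_k(y)\,\omega(y)\ge\alpha^{-d-2}Z_k .
\end{equation}
Regular times are frequent in every landscape. The reason is that a lone particle with a large weight shakes the consensus point, and does so in a coordinate in which the others were unable to follow it.

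\begin{lemma}\label{lem:regular}
From any state, the probability that the steps $0,\dots,n-1$ are normal and none of the times $1,\dots,n$ is regular is at most $\alpha^{-5}$.
\end{lemma}
\begin{proof}
Let $\eta=\alpha^{-2K_1-d-2}$ and $H_k=\{\ell:|\Delta_{j,\ell}|\ge\eta\text{ for some }0\le j<k\}$. Call step $k$ a \emph{success} if one of the steps $0,\dots,k$ is not normal, or time $k+1$ is regular, or $H_{k+1}\ne H_k$. On the event in the statement there are at most $d$ successes. We show that each step $k<n$ is a success with $\BP_k$-probability at least $c_1^2/16$. The probability in question is then at most $2^d(1-c_1^2/32)^n\le\alpha^{-5}$.

We may assume that the steps before $k$ are normal. Lemma~\ref{lem:count}(b) then gives $\NN_k(\frac\eta4\one_{H_k})\ge c_0^nN$. We orient the axes so that $m_k\le0$. A jump with $|a_\ell|\le1/2$ and $a_\ell z_\ell\ge0$ stays in $[-1,1]$, so
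\begin{equation}\label{eq:sign}
\BP_k(Y^i_\ell\ge0)\ge c_1\qquad\text{for all }i,\ell.
\end{equation}
Write $Z=Z_{k+1}$. Let $\mathcal B$ be the event that $Y^i_\ell\le-4\eta Z$ for some $i$ and some $\ell\notin H_k$.

\emph{If step $k$ is not a success, then $\mathcal B$ occurs.} Call particle $i$ isolated if $P_{k+1}(X^i_{k+1})<\alpha^{2K_1}$. If $|y_\ell-m_{k,\ell}|\le r/2$ for all $\ell\notin H_k$, then Lemma~\ref{lem:count}(c) gives, for $K$ large,
\[
P_{k+1}(y)\ge c\,r^d(\eta/4)^dc_0^nN-\alpha^2\ge\alpha^{2K_1}.
\]
Hence every isolated particle has $|X^i_{k+1,\ell}-m_{k,\ell}|>r/2$ for some $\ell\notin H_k$.

Partition $\DD$ into at most $C\alpha^d$ cubes of side at most $r$. A cube that contains an isolated particle contains fewer than $\alpha^{2K_1}$ particles, so at most $C\alpha^{d+2K_1}$ particles are isolated. Since time $k+1$ is not regular, a cube that contains a non-isolated particle has total weight at most $e^L\alpha^{-d-2}Z$. The non-isolated particles thus have total weight at most $C\alpha^{-2}Z$.

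It follows that $\sum_i|Y^i_\ell|\ge rZ/(4d)$ for some $\ell\notin H_k$. On the other hand $|\sum_iY^i_\ell|<\eta Z$, because $H_{k+1}=H_k$. So the negative terms add up to at least $crZ$ in absolute value, and the non-isolated particles contribute at most $C\alpha^{-2}Z$ to this. Some isolated particle therefore has $Y^i_\ell\le-c\,\alpha^{-2K_1-d-1}Z\le-4\eta Z$.

\emph{If $\mathcal B$ is likely, then $H_k$ grows with probability bounded below.} We are done if $\BP_k(\mathcal B^c)\ge c_1/4$, so assume the opposite. Choose $\zeta$ with $\BP_k(Z>\zeta)\le c_1/2\le\BP_k(Z\ge\zeta)$. Then $\BP_k(\mathcal B,\,Z\ge\zeta)\ge c_1/4$. Take a conditionally independent copy of the new positions, marked with hats. Suppose that $\mathcal B$ occurs with the pair $(i,\ell)$. By \eqref{eq:sign}, the copy satisfies $\hat Y^i_\ell\ge0$ and $\hat Z\le\zeta$ with probability at least $c_1/2$. So the event
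\[
\mathcal S=\big\{|Y^i_\ell-\hat Y^i_\ell|\ge2\eta(Z+\hat Z)\text{ for some }i\text{ and some }\ell\notin H_k\big\}
\]
has probability at least $c_1^2/8$.

We finish with an exchange argument, as in the Littlewood--Offord problem \cite{Erd}. Split $\mathcal S$ according to the first such pair $(i,\ell)$. Exchanging $X^i_{k+1}$ with $\hat X^i_{k+1}$ preserves the law, this part of $\mathcal S$, and $Z+\hat Z$. It changes $\sum_jY^j_\ell$ by at least $2\eta(Z+\hat Z)$. By \eqref{eq:Y}, we have $|\Delta_{k,\ell}|\ge\eta$ before or after the exchange. Hence $\BP_k(H_{k+1}\ne H_k)\ge c_1^2/16$.
\end{proof}

Put $B=\lceil\alpha^2\rceil$, $T=2nB$ and $Q=\log(4N)+Gn$. We call time $k$ \emph{open} if $\NN_k(e^{-Q}\one)\ge c_0N$.

\begin{proposition}\label{prop:revive}
Let $u_0<\infty$. With probability at least $1-\alpha^{-2}$ we have
\[
u_T\le\max\{u_0-4T,\ T\}
\]
and, in case $u_0\le4T$, there is also an open time before $T$.
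\end{proposition}
\begin{proof}
We use Lemmas~\ref{lem:count}, \ref{lem:kick} and \ref{lem:regular}. Outside an event of probability $2Te^{-\alpha}+T\alpha^{-6}+B\alpha^{-5}\le\alpha^{-2}$, all steps $k<T$ are normal with $E_k\le6\log\alpha$, and each window $(2bn,(2b+1)n]$, $0\le b<B$, contains a regular time $\tau_b$. The rest of the argument is deterministic. Note that $n<\tau_{b+1}-\tau_b<3n$, and write $\bar q_b=q_{\tau_b-1}$, $\bar g_b=g_{\tau_b}$.

Fix $1\le b\le B-2$. Let $y$ satisfy \eqref{eq:regular} at time $\tau_{b-1}$, and put $M=c_0^{3n}P_{\tau_{b-1}}(y)\in[\alpha^{K_1},N]$. By \eqref{eq:t} and Lemma~\ref{lem:count}(b),
\[
\NN_{\tau_b}\big(t_{\tau_b}(y)\vee e^{-\bar q_b}e_\ell\big)\ge M\qquad\text{for every }\ell.
\]
Here the threshold $e^{-\bar q_b}=\delta_{\tau_b-1}/8$ is acquired in the last step. Lemma~\ref{lem:amp}, with $k'=\tau_{b+1}-1$, gives
\[
\Gamma_{k',\ell}\ge M\omega(y)\min\Big\{\frac1{4N},e^{Gn-\bar q_b}\Big\}\ge e^{-Cn}Z_{\tau_{b-1}}\min\Big\{\frac1{4N},e^{Gn-\bar q_b}\Big\}.
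\]
Inserting this in \eqref{eq:kick}, we obtain
\[
\bar q_{b+1}\le\max\{\bar q_b-Gn,\ \log(4N)\}+\bar g_{b-1}-\bar g_{b+1}+Cn .
\]
The free energy terms telescope. Let $v_b=\bar q_b+\bar g_b+\bar g_{b-1}>0$ and take $G\ge C+10$. Then
\[
v_{b+1}\le v_b-10n\quad\text{if }\bar q_b\ge Q,\qquad v_{b+1}\le C\alpha\quad\text{if }\bar q_b<Q .
\]
By \eqref{eq:crude}, $v_1\le u_0+C\alpha n$ and $u_T\le v_{B-1}+C\alpha n$. Since $10nB=5T$ and $\alpha n=o(T)$, the bound on $u_T$ follows. If $u_0\le4T$, the first alternative cannot hold for all $b$, as it would give $v_{B-1}<0$. So $\bar q_b<Q$ for some $b$, and $\tau_b$ is open by \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Call $k$ a \emph{capture time} if $P_k(x^*)\ge1$ and $\NN_k(e^{-Q}\one)\ge c_0^2N$. Let $\tau_*$ be the first one. We prove the stronger estimate
\begin{equation}\label{eq:capture}
\BP\big(\tau_*>(u_0+N^d)/2\big)\le2(u_0+N^d)e^{-\alpha}.
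\end{equation}

At an open time, by \eqref{eq:land}, each of at least $c_0N$ particles lands within $r$ of $x^*$ with probability at least $c(re^{-Q})^d$, independently. If one does and the step is normal, the next time is a capture time. For $K$ large this has probability at least
\[
c\,N^{1-d}\alpha^{-d}e^{-dGn}-2e^{-\alpha}\ge2\pi_*,\qquad\pi_*:=\alpha^7N^{-d}\le1 .
\]
By Proposition~\ref{prop:revive} and the strong Markov property, $\BP(\tau_*\le T)\ge\pi_*$ whenever $u_0\le4T$.

We conclude by an exponential drift argument \cite{Haj}. Let $\theta=\pi_*/(\alpha^2T)$, and let $\mathcal A_j$ be the event that $\tau_*>jT$ and all steps before $jT$ are normal. On $\mathcal A_1$ we have $u_T\le u_0+C\alpha T$, by \eqref{eq:crude}. If $u_0>4T$, then $u_T\le u_0-3T$ with probability at least $1-\alpha^{-2}$. Hence
\[
\BE\big[e^{\theta(u_T-u_0)};\mathcal A_1\big]\le
\begin{cases}
e^{-3\theta T}+\alpha^{-2}\big(e^{C\alpha\theta T}-e^{-3\theta T}\big)&\text{if }u_0>4T,\\
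(1-\pi_*)\,e^{C\pi_*/\alpha}&\text{if }u_0\le4T.
\end{cases}
\]
Both expressions are at most $e^{-2\theta T}$. Iterating, and using $u_k\ge0$, we get $\BP(\mathcal A_j)\le e^{\theta(u_0-2jT)}$. Take the least $j$ with $2jT\ge u_0+\alpha/\theta$. Since $T\le\alpha^3$, we have $\alpha/\theta\le N^d/\alpha$, and so $jT\le(u_0+N^d)/2$. Finally $\BP(\tau_*>jT)\le e^{-\alpha}+2jTe^{-\alpha}$, which proves \eqref{eq:capture}.
\end{proof}

\section{Convergence to global minimum}\label{sec:convergence}

Theorem~\ref{thm:hit} shows that no wrong well can hold the swarm. We now show that the global well does hold it, although the algorithm stores no best point.

\subsection{Assumptions and main results}

\begin{assumption}\label{ass:loc}
The objective has a unique global minimizer $x^*\in\DD$. There are a convex neighbourhood $\mathcal O$ of $x^*$ in $\DD$ and a number $\kappa\in(0,1)$ such that:
\begin{itemize}
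\item[(A1)] (local convexity) $\EE$ is convex on $\mathcal O$;
\item[(A2)] (local coordinate descent) for each $x\in\mathcal O$ there is $x'\in\DD$, differing from $x$ in at most one coordinate, with $\EE(x')-\EE(x^*)\le(1-\kappa)(\EE(x)-\EE(x^*))$.
\end{itemize}
\end{assumption}

Both conditions hold if $x^*$ is an interior point near which $\EE$ is $C^2$ with positive definite Hessian. For (A2) one takes a gradient step in the coordinate with the largest partial derivative in absolute value. They also hold, with $\kappa=1/(2d)$, if $\EE$ is locally a sum of convex functions of one variable each. The neighbourhood may be arbitrarily small.

\begin{theorem}[Main convergence theorem]\label{thm:main}
Let $\EE$ satisfy Assumptions~\ref{ass:lip} and \ref{ass:loc}, and let $\lambda,\sigma,\nu,h>0$ be arbitrary. There are positive constants $K,\alpha_0,C,c$, depending only on these data and on $d$, such that the following holds in the regime \eqref{eq:regime}. Let the initial positions be $s$-spread and the initial velocities arbitrary, and put
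\[
T^\star=4N^d+\log(1/s).
\]
Under the reflection rule \textup{(R)}, for every $\e>0$ and every $k\ge T^\star$,
\begin{equation}\label{eq:main}
\BP\big(\EE(m_k)-\EE(x^*)>\e\big)\le N^Ce^{-\alpha\e}+e^{-c\alpha}.
\end{equation}
Under the projection rule \textup{(P)}, the same holds with $e^{-c\alpha}$ replaced by $ke^{-c\alpha}$.
\end{theorem}

\begin{remark}
The factor $k$ reflects a property of the projection. A single step can send all particles to the same face of $\DD$, and they then remain on it forever.
\end{remark}

Let $\Theta$ be the time between two jumps, so that $\BP(\Theta=jh)=p(1-p)^{j-1}$ for $j\ge1$. The Lyapunov exponent of one particle around a fixed consensus point, per jump, is
\[
\chi=\BE\log|1-\Theta(\lambda+\sigma\xi)|=\tfrac12\,\BE\log\big((1-\lambda\Theta)^2+\sigma^2\Theta^2\big).
\]

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, under \textup{(R)},
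\[
\sup_{k\ge T^\star}\BE\big[\EE(m_k)-\EE(x^*)\big]\le C\,\frac{\log N}\alpha .
\]
Suppose in addition that $\chi<0$ and $\EE(x)-\EE(x^*)\ge c\|x-x^*\|_\infty^2$ on $\DD$. Then there is $\gamma\in(0,1)$, depending only on $\lambda,\sigma,\nu,h$, such that every particle satisfies
\[
\limsup_{k\to\infty}\BE\|X^i_k-x^*\|_\infty^\gamma\le C\Big(\frac{\log N}\alpha\Big)^{\gamma/2}.
\]
\end{corollary}

For the values $\lambda=\nu=1$, $h=0.1$, $\sigma=0.25$ used in \cite{BIP}, Jensen's inequality gives
\[
e^\chi\le\BE|1-\Theta|+\tfrac14\BE\Theta=1+\Big(\frac2e-\frac34\Big)\BE\Theta<1 .
\]
With these values, the swarm concentrates and still keeps its ability to explore. The next statement shows that the heavy tail cannot simply be dropped from the theorems.

\begin{proposition}\label{prop:light}
Let $\EE$ satisfy Assumption~\ref{ass:lip}, and replace the Cauchy law by a law with finite mean. Suppose that $\lambda h\le1$, $\nu>6\lambda$ and $7\nu\sigma\BE|\xi|<\lambda^2$. Let $N$ and $\alpha$ be arbitrary, and let $\bar x\in\DD$ be at distance at least $1/\alpha$ from $\partial\DD$. If the particles start at rest within distance $s$ of $\bar x$, then with probability at least $1-CN\alpha s$ they all stay within $1/\alpha$ of $\bar x$ forever.
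\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\beta>0$ such that $\EE\ge3\beta$ on $\DD\setminus\mathcal O$. The following lemma plays the part of the quantitative Laplace principle of \cite{FKR}.

\begin{lemma}\label{lem:laplace}
If $g_k\le\beta\alpha$, then $m_k\in\mathcal O$ and $\alpha\EE(m_k)\le g_k+1$.
\end{lemma}
\begin{proof}
Let $w_i=\omega(X^i_k)/Z_k$. Since the entropy of $(w_i)$ is at most $\log N$,
\[
\alpha\sum_iw_i\EE(X^i_k)=-\sum_iw_i\log w_i-\log Z_k\le g_k .
\]
The particles outside $\mathcal O$ have total normalized weight at most $e^{g_k-3\beta\alpha}\le e^{-2\beta\alpha}$. The weighted mean $\tilde m$ of the others therefore satisfies $\|\tilde m-m_k\|_\infty\le2e^{-2\beta\alpha}$. By convexity, $\alpha\EE(\tilde m)\le g_k/(1-e^{-2\beta\alpha})$. For large $\alpha$ this gives the inequality, and then $\EE(m_k)<3\beta$.
\end{proof}

Near $x^*$ the swarm either widens, or is wide enough to descend along any axis. Both effects are recorded by the functional
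\[
\mathcal H_k=u_k+2g_k .
\]

\begin{proposition}\label{prop:drift}
Suppose that $g_k\le\beta\alpha$, $u_k<\infty$, and the steps $k,\dots,k+n$ are normal. Then
\begin{gather}
g_j\le g_k+Cn\qquad\text{for }k\le j\le k+n+1,\label{eq:memory}\\
\mathcal H_{k+n+1}\le\max\{\mathcal H_k-4,\ C\log N\}+E_{k+n}.\label{eq:drift}
\end{gather}
\end{proposition}
\begin{proof}
Let $y=m_k$. By Lemma~\ref{lem:laplace}, $y\in\mathcal O$ and $\omega(y)\ge e^{-g_k-1}$. By \eqref{eq:t} and Lemma~\ref{lem:count}(b), $\NN_j(t_j(y))\ge c_0^nN$ for $k\le j\le k+n$. Now Lemma~\ref{lem:count}(d) gives \eqref{eq:memory}.

Put $k'=k+n$. Lemma~\ref{lem:amp}, with $M=c_0N$ and $s=e^{-u_k}$, shows that for every $\ell$
\begin{equation}\label{eq:out}
\NN_{k'}(t_{k'}(y)\vee s'e_\ell)\ge\alpha^{d+3},\qquad s'=\min\{1/4,\ c_0Ne^{Gn-u_k}\}.
\end{equation}
So $\Gamma_{k',\ell}\ge s'e^{-g_k-1}$. From \eqref{eq:kick} and $u_{k'+1}\le q_{k'}$ we obtain
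\begin{equation}\label{eq:ug}
u_{k'+1}+g_{k'+1}\le g_k+\log(N/s')+Cn+E_{k'} .
\end{equation}
If $s'<1/4$, we add \eqref{eq:memory} and find $\mathcal H_{k'+1}\le\mathcal H_k-(G-C)n+E_{k'}$. This proves \eqref{eq:drift} when $G\ge C+4$.

If $s'=1/4$, let $y'$ be given by (A2) for the point $y$, and let $\ell$ be the coordinate that is changed. Then $t_{k'}(y')\le t_{k'}(y)\vee\frac14e_\ell$. By \eqref{eq:out} and Lemma~\ref{lem:count}(d), $Z_{k'+1}\ge\omega(y')$, and hence
\[
g_{k'+1}\le\log N+(1-\kappa)(g_k+1).
\]
Adding \eqref{eq:ug} gives $\mathcal H_{k'+1}\le(1-\kappa/2)\mathcal H_k+C\log N+E_{k'}$. This again implies \eqref{eq:drift}.
\end{proof}

\begin{proposition}\label{prop:finite}
For either wall rule and every $k\ge u_0+N^d$,
\[
\BP(\EE(m_k)>\e)\le N^Ce^{-\alpha\e}+ke^{-c\alpha}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:capture} and the strong Markov property, it is enough to prove the bound for all $k\ge1$ when $0$ is a capture time. In that case $g_0\le\log N+L\le\beta\alpha$. For $K$ large we also have $Q\le2\log N$, so $\Gamma_{0,\ell}\ge e^{-Q}\omega(m_0)\ge N^{-4}$. If step $0$ is normal, \eqref{eq:kick}, \eqref{eq:crude} and Lemma~\ref{lem:count}(d) give $\mathcal H_1\le C\log N+E_0$.

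Let $k_b=1+b(n+1)$. Let $\mathcal C_b$ be the event that all steps before $k_b$ are normal and $g_{k_{b'}}\le\beta\alpha$ for all $b'<b$. Put $\phi_b=\BE[\exp(\mathcal H_{k_b}/2);\mathcal C_b]$. Lemma~\ref{lem:kick} gives $\BE_j[e^{E_j/2};E_j\le\alpha]\le2$ for every $j$. Hence $\phi_0\le N^C$, and \eqref{eq:drift} yields
\[
\phi_{b+1}\le2e^{-2}\phi_b+N^C .
\]
So $\phi_b\le N^C$ for all $b$, with a larger $C$. Since $g_j\le\mathcal H_j/2$, we obtain
\[
\BP(\mathcal C_b,\ g_{k_b}>x)\le N^Ce^{-x},\qquad
\BP(\mathcal C_{b+1}^c)\le(b+1)N^Ce^{-\beta\alpha}+2k_{b+1}e^{-\alpha}.
\]
Choose $b$ with $k_b\le k<k_{b+1}$. For $K$ large, $N^C\le e^{\beta\alpha/2}$, so the second bound is at most $ke^{-c\alpha}$. On $\mathcal C_{b+1}$, \eqref{eq:memory} gives $g_k\le g_{k_b}+Cn$. Therefore
\[
\BP(g_k>x)\le N^Ce^{-x}+ke^{-c\alpha}.
\]
By Lemma~\ref{lem:laplace}, $\EE(m_k)>\e$ implies $g_k>\min\{\alpha\e-1,\beta\alpha\}$. The claim follows.
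\end{proof}

This settles rule (P). Over an infinite horizon some steps will not be normal, and we must show that under (R) they cause no lasting damage. For $i\ne i'$ define
\[
U^{ii'}_{k,\ell}=\sum_{j,j'\ge0}2^{-j-j'}\big|X^i_{k,\ell}(j)-X^{i'}_{k,\ell}(j')\big|^{-1/2},\qquad U_k=\sum_\ell\sum_{i\ne i'}U^{ii'}_{k,\ell}\in[2,\infty].
\]
Any two particles differ by at least $U_k^{-2}$ in each coordinate. Hence
\begin{equation}\label{eq:uU}
u_k\le2\log U_k+1 .
\end{equation}

\begin{lemma}\label{lem:pairs}
Under \textup{(R)} we have $\BE_kU_{k+1}\le CU_k$. Moreover, let $T'=2\lceil\alpha\rceil$. From any state with $u_0<\infty$,
\[
\BP\big(2\log U_{T'}\le u_0+C\alpha^2\big)\ge1-e^{-c\alpha}.
\]
\end{lemma}
\begin{proof}
We first show that, for $x,y\in[-1,1]$, $|z|\le2$ and $j\ge1$,
\begin{equation}\label{eq:fold}
\BE\big|\Pi\big(x-jh(\lambda+\sigma\xi)z\big)-y\big|^{-1/2}\le Cw^{-1/2},\qquad w=\max\{|z|,|x-y|\}.
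\end{equation}
We may assume $z\ne0$. With $b=jh\sigma|z|$, the displacement has density at most $Cb/(b^2+t^2)$ at $t$. The preimages of a point $x'$ under $\Pi$ lie on two arithmetic progressions of step $4$, and all are at distance at least $|x'-x|$ from $x$. The reflected density at $x'$ is therefore at most
\[
C+\frac{Cb}{b^2+|x'-x|^2}\le\frac{C}{\max\{|z|,|x'-x|\}}.
\]
This is at most $C/w$ when $|x'-y|\le w/2$, and \eqref{eq:fold} follows by integration.

If particle $i$ does not jump, then $X^i_{k+1}(j)=X^i_k(j+1)$. If it jumps, then $X^i_{k+1,\ell}(j)$ has the form in \eqref{eq:fold}, with $x=X^i_{k,\ell}(0)$ and $j+1$ in place of $j$. We apply \eqref{eq:fold} in turn to each of the two particles that jumps. This gives
\begin{equation}\label{eq:pair}
\BE_kU^{ii'}_{k+1,\ell}\le CU^{ii'}_{k,\ell},\qquad
\BE_k\big[U^{ii'}_{k+1,\ell};\ i\text{ jumps}\big]\le C|z^i_{k,\ell}|^{-1/2},
\end{equation}
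and proves the first assertion.

With probability at least $1-e^{-c\alpha}$, three things happen during the first $T'$ steps. All steps are normal, all multipliers are at most $e^{2\alpha}$ in absolute value, and every particle jumps at two consecutive steps. Indeed, the failure probabilities are at most $2T'e^{-\alpha}$, $CNT'e^{-2\alpha}$ and $N(1-p^2)^\alpha$, and $K$ is large. On this event \eqref{eq:crude} gives $\delta_k\ge\delta_*:=e^{-u_0-C\alpha^2}$ for $k<T'$.

Put $z_*=e^{-2\alpha}\delta_*/2$, and let particle $i$ jump at steps $k$ and $k+1$. If $|z^i_{k,\ell}|<z_*$, then $|X^i_{k+1,\ell}-m_{k,\ell}|\le\delta_*/2$, and so $|z^i_{k+1,\ell}|\ge\delta_*/2\ge z_*$. Let $\mathcal R$ be the event that, for all $i$ and $\ell$, particle $i$ jumps at some step $k<T'$ with $|z^i_{k,\ell}|\ge z_*$. We have shown that $\BP(\mathcal R)\ge1-e^{-c\alpha}$. Summing over the possible steps and using \eqref{eq:pair},
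\[
\BE[U_{T'};\mathcal R]\le dN^2T'C^{T'}z_*^{-1/2}\le e^{u_0/2+C\alpha^2}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $u_0\le\log(1/s)$, the case (P) is contained in Proposition~\ref{prop:finite}. Under (R), let $k_j=T'+j(T+T')$ and $\Lambda_j=2\log U_{k_j}$. By Lemma~\ref{lem:pairs}, at the cost of a probability $e^{-c\alpha}$, we may condition on a state at time $k_0$ with $\Lambda_0\le u_0+C\alpha^2$.

Starting at time $k_j$, apply \eqref{eq:uU}, then Proposition~\ref{prop:revive}, then Lemma~\ref{lem:pairs}. Since $\alpha^2=o(T)$, we find that
\[
\Lambda_{j+1}\le\max\{\Lambda_j-3T,\ 2T\}
\]
with conditional probability at least $1-2\alpha^{-2}$. Moreover $\BE_{k_j}[U_{k_{j+1}}/U_{k_j}]\le C^{2T}$, so Jensen's inequality gives $\BE_{k_j}e^{2(\Lambda_{j+1}-\Lambda_j)/T}\le C^8$. We use the Cauchy--Schwarz inequality on the exceptional event and obtain
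\[
\BE_{k_j}e^{\Lambda_{j+1}/T}\le\big(e^{-3}+C/\alpha\big)e^{\Lambda_j/T}+e^2\le e^{-2}e^{\Lambda_j/T}+e^2 .
\]
Hence $\BE e^{\Lambda_j/T}\le10$ whenever $2jT\ge\Lambda_0$.

Let $k\ge T^\star$, and choose $j$ with $k-3N^d\le k_j\le k-2N^d$. Then $2jT\ge k_j-T'\ge u_0+N^d-T'\ge\Lambda_0$. By \eqref{eq:uU},
\[
\BP(u_{k_j}>N^d)\le10\,e^{-(N^d-1)/T}\le e^{-\alpha}.
\]
On the complementary event we apply Proposition~\ref{prop:finite} from time $k_j$. The elapsed time is at most $3N^d$, and $3N^de^{-c\alpha}\le e^{-c\alpha/2}$ for $K$ large. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

The first bound follows by integrating the minimum of $1$ and the right-hand side of \eqref{eq:main} over $\e\in[0,2L]$.

For the second, put $a(j)=1-jh(\lambda+\sigma\xi)$. Since $\chi<0$, there is $\gamma\in(0,1)$ with $\BE|a(\Theta/h)|^\gamma<1$. By continuity there is $\vartheta\in(1-p,1)$ such that the numbers $p_j=p\,((1-p)/\vartheta)^j$ satisfy
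\[
\sum_{j\ge0}p_j\,\BE|a(j+1)|^\gamma\le\vartheta .
\]
Fix a particle and a coordinate, drop their indices, and let $\Psi_k=\sum_{j\ge0}p_j|X_k(j)-x^*|^\gamma$. Then $p|X_k-x^*|^\gamma\le\Psi_k\le C$. Without a jump,
\[
\Psi_{k+1}=\frac\vartheta{1-p}\big(\Psi_k-p|X_k-x^*|^\gamma\big).
\]
With a jump, since $\Pi$ is $1$-Lipschitz and fixes $x^*$,
\[
|X_{k+1}(j)-x^*|\le|a(j+1)|\,|X_k-x^*|+|1-a(j+1)|\,|m_k-x^*|.
\]
The function $t\mapsto t^\gamma$ is subadditive, so $\BE_k\Psi_{k+1}\le\vartheta\Psi_k+C|m_k-x^*|^\gamma$. By the first bound and the quadratic growth, $\BE|m_k-x^*|^\gamma\le C(\log N/\alpha)^{\gamma/2}$ for $k\ge T^\star$. Iterating and summing over the coordinates completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:light}}

We adapt the error functional of \cite{BIP}, with the arithmetic mean in place of $x^*$. Fix a small $\epsilon\in(0,1)$. We may assume $s\le\epsilon/(2\alpha)$. Stop the system at the first step in which some $X^i_k+h\widetilde V^i_{k+1}$ is at distance more than $\epsilon/\alpha$ from $\bar x$. Until then the walls play no role, and each normalized weight differs from $1/N$ by at most $C\epsilon/N$.

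Consider one coordinate, with arithmetic mean $\bar X_k$, and put
\[
\mathcal X_k=\frac1N\sum_i|X^i_k-\bar X_k|,\qquad\mathcal V_k=\frac1N\sum_i|V^i_k+\lambda(X^i_k-\bar X_k)|.
\]
Define $\widetilde{\mathcal V}_k$ in the same way, with $\widetilde V^i_{k+1}$ in place of $V^i_k$. Since $|m_k-\bar X_k|\le C\epsilon\mathcal X_k$ and $p\le\nu h$, the update \eqref{eq:alg} gives
\begin{gather*}
\BE_k\widetilde{\mathcal V}_k\le e^{-\nu h}\mathcal V_k+\nu h(\sigma\BE|\xi|+C\epsilon)\mathcal X_k,\\
\mathcal X_{k+1}\le(1-\lambda h)\mathcal X_k+2h\widetilde{\mathcal V}_k,\qquad
\mathcal V_{k+1}\le(1+2\lambda h)\widetilde{\mathcal V}_k+\lambda^2h\mathcal X_k .
\end{gather*}
Hence $2\lambda\mathcal X_{k+1}+\mathcal V_{k+1}\le(2\lambda-\lambda^2h)\mathcal X_k+(1+6\lambda h)\widetilde{\mathcal V}_k$. For small $\epsilon$, the assumptions make $2\lambda\mathcal X_k+\mathcal V_k$ contract in expectation by a fixed factor at each step before stopping. Its initial value is at most $Cs$.

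In step $k$ no particle moves by more than $hN(\widetilde{\mathcal V}_k+\lambda\mathcal X_k)$. The sum of these bounds over all coordinates and all steps, including the stopping step, has expectation at most $CNs$. Stopping requires this sum to exceed $\epsilon/(2\alpha)$, and Markov's inequality gives the claim.\qed

\section{Concluding remarks}\label{sec:conclusion}

We have shown that a finite swarm with Cauchy velocity jumps supplies by itself the exploration that the long-time results \cite{HKS,BDP,FHKM} obtain from an added noise. At fixed parameters it recovers from any nonzero spread and reaches the global minimizer. With reflecting walls it then keeps a mean error of order $\log N/\alpha$ for all time. Neither a mean-field approximation nor a relation between drift and noise strength is needed.

Several questions remain. The amplification lemma loses a constant factor in each coordinate at each step, and this makes $K$ exponential in $d$. Removing this loss, at least for structured objectives, would bring the theory closer to the experiments of \cite{BIP}. Our argument also needs $N$ to grow with $\alpha$, and we do not know whether a fixed number of particles with a cooling schedule converges to the exact minimizer. Finally, unbounded domains would require a confinement estimate at distances that are large compared with $N$.

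\end{document}
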